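# One Attributor for Every Accurate Learner: Minimax Damping under a Known Data Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

The hyperparameters of data attribution methods are usually tuned by retraining, because attribution quality depends on how the training algorithm behaves on subsets it has never been run on. We ask what is possible when the joint law of the data and the target is known, but nothing is known about the algorithm except its accuracy. Quality is measured by the Pearson linear datamodeling score (LDS), pooled over datasets and queries.

We first prove a minimax theorem. Consider any class of learners that is closed under random mixing and has retraining variance bounded above and away from zero. One attributor, fixed in advance, has the same worst-case LDS over this class as attributors fitted to each learner by unlimited retraining.

For classes defined by a squared-error budget, we then construct an explicit damped leave-one-out attributor. Its guarantee is unimodal in the damping, and the peak solves one scalar equation in the excess risk. This attributor is exactly minimax optimal for every data law under leave-one-out evaluation. It is also exactly optimal in Gaussian process regression at general subset sizes, once the budget exceeds an explicit threshold. In that model we further prove a guarantee on a single dataset, which is informative when the attribution weights have large effective rank. Finally, we obtain a guarantee for Fisher influence in smooth models with a Gaussian prior, and give a model where too little damping destroys it.

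## 1 Introduction

Data attribution assigns to each training example a score for its effect on a prediction. The scores are commonly judged by the linear datamodeling score (LDS), which correlates their sum over a random subset with the output of a model retrained on that subset [2, 3]. Influence functions and their relatives compute scores through a damped inverse curvature matrix [3, 4, 5].

Wang et al. [1] showed that the LDS is highly sensitive to the damping, and that tuning it by retraining is often unaffordable. They derived a sufficient condition for the LDS to increase locally with the damping, and proposed a retraining-free rule with an empirically chosen threshold. Their work leads to a basic question: **how much is lost by never retraining, and which choice of damping loses the least?**

The difficulty is that the LDS depends on the training algorithm. The usual response is to model that algorithm, typically as an exact minimizer of a well-behaved objective. We model the data instead. We assume a known joint law for the dataset and the target, such as a Gaussian process prior. The learner may be non-convex, randomized, unstable or stopped early. The attributor is told only how accurate it is.

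This one number turns out to be enough. The data law defines an increasing function $\Phi$ and a family of attributors $\tau^\lambda$ indexed by the damping $\lambda$. Suppose that models are trained on $a$ of $n$ examples, and choose $\lambda_*$ by

$$
\Phi(\lambda_*)=\text{excess squared-error risk}.
$$

Then every learner with at most that excess risk satisfies

$$
\mathrm{LDS}(\tau^{\lambda_*})\ \ge\ \sqrt{\lambda_0/\lambda_*},\qquad \lambda_0:=\frac{(n-a)(n-1)}{an}.
$$

Here LDS means the pooled Pearson score of Definition 2.1. In the cases listed below, the bound is attained by a learner for which no attributor does better, whatever its retraining budget.

We make four contributions.

- **A minimax theorem.** For mixing-closed classes with variance bounded above and away from zero, access to the learner does not improve the worst-case LDS (Theorem 3.1).
- **An explicit attributor and damping rule for every data law.** The guarantee is unimodal in $\lambda$ and peaks at $\lambda_*$ (Theorem 3.4). It is exactly optimal when $a=n-1$ (Theorem 3.5).
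- **An exact solution for Gaussian process regression.** The attributor becomes a damped kernel influence function. Above an explicit budget threshold it is minimax optimal at finite $n$ and general $a$ (Theorem 4.1). Its guarantee holds on a single dataset, up to an explicit error (Theorem 4.2).
- **A guarantee for Fisher influence.** A posterior-sample version of Fisher influence obeys an analogous bound in smooth models with a Gaussian prior (Theorem 4.3). In a power-law model, damping of the prescribed order is necessary (Proposition 4.4).

## 2 Background

### 2.1 Learners and Attributors

**Notation.** The dataset $z=(z_1,\dots,z_n)$ and a square-integrable target $f^*\in\mathbb R^q$ have a known joint law. The $q$ coordinates correspond to test queries. The examples need not be independent or identically distributed. We write $|\cdot|$ for the Euclidean norm, $\langle X,Y\rangle=\mathbb E[X\cdot Y]$ and $\|X\|^2=\mathbb E|X|^2$. The set $A\subset[n]$ is uniform among sets of size $a$, where $1\le a\le n-1$, and is independent of $(z,f^*)$. Random seeds are independent of everything else.

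**Learners.** A *learner* $f$ outputs a square-integrable $f_A\in\mathbb R^q$ that is a function of $A$, the examples $z_A$, and a seed. Its mean and its *retraining variance* are

$$
\bar f=\mathbb E[f_A\mid z],\qquad V(f)=\|f_A-\bar f\|^2 .
$$

Let $g=\mathbb E[f^*\mid z]$ be the Bayes predictor on the full dataset. The *excess risk* of $f$ is

$$
\Delta(f)=\|f_A-f^*\|^2-\|g-f^*\|^2=\|f_A-g\|^2 .
$$

**Attributors.** An *attributor* $\tau$ outputs square-integrable scores $\tau_1,\dots,\tau_n\in\mathbb R^q$ from $z$ and a seed of its own. Its centered prediction for $A$ is

$$
G_\tau=\sum_{i\in A}\tau_i-\frac an\sum_{i=1}^n\tau_i .
$$

There is no computational restriction. An attributor tailored to $f$ may retrain $f$ on every subset, with as many fresh seeds as it likes.

### 2.2 The Evaluation Metric

**Definition 2.1 (Pooled Pearson LDS).**

$$
\rho(\tau,f)=\frac{\langle f_A-\bar f,\,G_\tau\rangle}{\sqrt{V(f)}\;\|G_\tau\|},
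$$

with $\rho=0$ if the denominator vanishes.

This is the Population Pearson LDS $c_p$ of [1], except that the covariance and the two variances are averaged over datasets and queries before the ratio is taken. By Cauchy–Schwarz, a positive lower bound on $\rho$ also bounds from below the average of $c_p$ weighted by the product of the two standard deviations.

### 2.3 Related Work on Attribution Guarantees

Error bounds for influence functions and TRAK are available for empirical risk minimizers under regularity conditions [6, 7]. Bae et al. [8] interpret damping through a proximal objective, and Hu et al. [9] relate it to the required projection dimension. Saunshi et al. [10] identify the best linear datamodel with the first Fourier level of a learner. Vary et al. [11] reduce the number of retrainings needed to estimate the LDS. We know of no published result that selects one attributor optimally for all learners of a given accuracy.

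Several of our tools are classical.

- The orthogonality between an output and the residual of a held-out example drives fingerprinting and score attacks in privacy [12, 13].
- The argument for Theorem 4.3 extends the proof of the van Trees inequality [14]. The link between correlation and efficiency goes back to Fisher [15].
- The minimum-norm geometry behind Theorem 3.1 appears in robust matched filtering [16] and in maximin effects [17].
- The extremal learner of Theorem 4.1 is modeled on augmented inverse-probability weighting [18].
- Matching a regularization parameter to an error level is in the spirit of Morozov's discrepancy principle [19].

The related trade-off between accuracy and stability is studied in [20].

## 3 A Minimax Study of Data Attribution

All proofs for this section are in Appendix A.

### 3.1 Problem: Attribution for an Unknown Learner

Suppose the learner is only known to lie in a class $\mathcal F$. With unlimited retraining, the LDS that can be guaranteed is

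$$
\rho_*(\mathcal F)=\inf_{f\in\mathcal F}\ \max_\tau\ \rho(\tau,f).
$$

Without access to the learner, $\tau$ must be chosen first. The next theorem shows that the order does not matter. Call $\mathcal F$ *closed under mixing* if tossing a coin of any bias, as part of the seed, to choose between two members gives another member. A bound on expected loss defines such a class, for any loss function.

**Theorem 3.1 (Minimax Theorem).** *Let $\mathcal F$ be nonempty and closed under mixing, with $0<\inf_{\mathcal F}V\le\sup_{\mathcal F}V<\infty$. There is a single attributor $\tau^*$ such that, for every $f\in\mathcal F$,*

$$
\rho(\tau^*,f)\ge\rho_*(\mathcal F)
\qquad\text{and}\qquad
\|f_A-\bar f-G_{\tau^*}\|^2\le\big(1-\rho_*(\mathcal F)^2\big)V(f).
$$

*Hence $\max_\tau\inf_f\rho=\inf_f\max_\tau\rho$. If $\rho_*(\mathcal F)>0$, then $G_\tau$ is a positive multiple of $G_{\tau^*}$ for every maximin attributor $\tau$.*

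The second inequality says that even the scale of the scores can be fixed in advance. The theorem is an existence statement, so we turn next to an explicit attributor.

### 3.2 Analysis: Accuracy Determines the Damping

**The leave-one-out operator.** For a square-integrable function $h(z)$, let

$$
D_ih=h-\mathbb E[h\mid z_{-i}],\qquad \mathcal L=\sum_{i=1}^nD_i .
$$

Thus $D_ih$ is the part of $h$ that cannot be predicted without example $i$. Each $D_i$ is an orthogonal projection, so $0\preceq\mathcal L\preceq nI$.

**Definition 3.2 (Damped Leave-One-Out Attributor).** For $\lambda>0$, set

$$
h_\lambda=\big(I+(\lambda-\tfrac1n)\mathcal L\big)^{-1}g,\qquad
\tau_i^\lambda=\frac{n-1}{a}\,D_ih_\lambda .
$$

Write $G_\lambda=G_{\tau^\lambda}$, and define

$$
t_k(\lambda)=\big\langle g,\ \mathcal L^k\big(I+(\lambda-\tfrac1n)\mathcal L\big)^{-k}g\big\rangle,\qquad
\Phi(\lambda)=\lambda t_1,\qquad Q(\lambda)=t_1-\lambda t_2 .
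$$

At $\lambda=1/n$, the scores are proportional to the exact leave-one-out effects of the Bayes predictor. Larger $\lambda$ smooths that predictor first. Specifically, $h_\lambda$ is the average of $g$ after running a Gibbs sampler on the dataset for an exponential time of mean $\lambda-1/n$.

We have $\Phi'=Q\ge0$. Let $\Phi(\infty)$ be the limit of $\Phi$. If the law of $z$ is equivalent to a product measure, then $\Phi(\infty)=\|g-\mathbb Eg\|^2$, which is the excess risk of the best constant prediction.

The following identity ties attribution error to test error.

**Lemma 3.3 (Risk Identity).** *For every learner and every $\lambda>0$,*

$$
\Delta(f)=\Phi(\lambda)+\|\bar f-g+\lambda\mathcal Lh_\lambda\|^2
+\frac{\lambda}{\lambda_0}\Big[\|f_A-\bar f-G_\lambda\|^2-\Big(1-\frac{\lambda_0}{\lambda}\Big)V(f)\Big].
\tag{1}
$$

**Intuition behind Lemma 3.3.** An accurate learner must, on average, respond to the unpredictable parts of the examples. It can respond to that part of example $i$ only when $i\in A$. This forces a correlation between its output and the membership of $i$, in a direction determined by the data law. Equation (1) gives the exact price, in risk, of avoiding that correlation.

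Let $\mathcal F_\Delta=\{f:\Delta(f)\le\Delta\}$. We call the budget $\Delta$ *nontrivial* if $\mathcal F_\Delta$ is nonempty and $\Delta<\Phi(\infty)$.

**Theorem 3.4 (Damping from Accuracy).** *Let $\Delta$ be nontrivial. Then $Q>0$, and $\Phi(\lambda_*)=\Delta$ has a unique solution, which satisfies $\lambda_*\ge\lambda_0$. For every $f\in\mathcal F_\Delta$:*

*(i) We have*

$$
\rho(\tau^{\lambda_*},f)\ge\sqrt{\lambda_0/\lambda_*},\qquad
\|f_A-\bar f-G_{\lambda_*}\|^2\le(1-\lambda_0/\lambda_*)\,V(f).
$$

*(ii) For any $\lambda>0$, let $\Gamma(\lambda)=\lambda_0\,(t_1^2/\Delta-t_2)/Q$. If $\Gamma(\lambda)>0$, then $\rho(\tau^\lambda,f)\ge\sqrt{\Gamma(\lambda)}$. Moreover,*

$$
\Gamma'(\lambda)=\frac{2\lambda_0\,(t_1t_3-t_2^2)}{Q^2}\Big(1-\frac{\Phi(\lambda)}{\Delta}\Big).
\tag{2}
$$

*So $\Gamma$ is nondecreasing up to $\lambda_*$ and nondecreasing afterwards, with $\Gamma(\lambda_*)=\lambda_0/\lambda_*$.*

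**Remark (The Surrogate Indicator).** Wang et al. [1] observed unimodal LDS curves, and selected the damping with an indicator of the form $\xi=t_2/\sqrt{t_1t_3}$ built from the Fisher matrix. The analogous quantity enters (2) through $t_1t_3-t_2^2=t_1t_3(1-\xi^2)\ge0$. It affects the steepness of the guarantee, while the learner's accuracy decides the sign of the slope.

**Remark (Classification).** Suppose the targets are binary test labels and the outputs are probabilities. By Pinsker's inequality, $\Delta(f)$ is at most half the excess cross-entropy over $g$, summed over queries. So a cross-entropy budget also suffices.

We say that $\tau^{\lambda_*}$ is *exactly minimax* if $\rho_*(\mathcal F_\Delta)=\sqrt{\lambda_0/\lambda_*}$. In that case it is the essentially unique maximin attributor of Theorem 3.1.

**Theorem 3.5 (Optimality under Leave-One-Out Evaluation).** *If $a=n-1$, then $\tau^{\lambda_*}$ is exactly minimax for every data law and every nontrivial budget.*

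## 4 A Case Study on Damped Influence Functions

We now specialize to models in which the attributor is an influence function. The learner remains arbitrary. All proofs are in Appendix B.

### 4.1 Analysis: The Exact Solution in Gaussian Process Regression

Fix the training and test inputs, which are known to both learner and attributor. Let $z_i=y_i$, and let $(y,f^*)$ be jointly Gaussian and centered. Write $K=\operatorname{Cov}(y)\succ0$ and $K_*=\operatorname{Cov}(y,f^*)\in\mathbb R^{n\times q}$, and assume $K_*\ne0$. Label noise, if there is any, is included in $K$.

The leave-one-out variances and residuals are [21]

$$
s_i=\frac1{(K^{-1})_{ii}},\qquad
r_i=s_i(K^{-1}y)_i=y_i-\sum_{j\ne i}b_{ij}y_j,\qquad b_{ij}=-s_i(K^{-1})_{ij}.
$$

Put $S=\operatorname{diag}(s_i)$, and let $c_1,\dots,c_n\in\mathbb R^q$ be the rows of the matrix $C$ below. Definition 3.2 becomes

$$
C=\big(K+(\lambda-\tfrac1n)S\big)^{-1}K_*,\qquad
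\tau^\lambda_i=\frac{n-1}{a}\,c_i\,r_i,\qquad
\Phi(\lambda)=\lambda\operatorname{tr}(K_*^\top K^{-1}SC).
\tag{3}
$$

Each score is a damped kernel weight times a leave-one-out residual. Define

$$
\kappa=\|S^{1/2}K^{-1}S^{1/2}\|_{\rm op},\qquad
\eta=\max_i\frac1{s_i}\sum_{j\ne i}b_{ij}^2K_{jj}.
$$

**Theorem 4.1 (Exact Minimax Attribution).** *Let $2\le a\le n-2$ and $\kappa\le n/2$. Let $\Delta$ be a nontrivial budget with*

$$
\lambda_*\ \ge\ \lambda_0\Big(1+4\eta\,\frac{n-a}{a-1}\Big).
\tag{4}
$$

*Then the attributor (3) at $\lambda_*$ is exactly minimax. Moreover, there is a deterministic learner in $\mathcal F_\Delta$ on which no attributor has LDS above $\sqrt{\lambda_0/\lambda_*}$.*

Since this learner is deterministic, averaging over training seeds does not affect the conclusion.

**Remark (The Threshold).** Suppose $K=K_0+\sigma^2I$ with $K_0\succeq0$, and the hat matrix $H=K_0K^{-1}$ has diagonal entries at most $u<1$. Using $K^{-1}=(I-H)/\sigma^2$ and $\sum_{j\ne i}H_{ij}^2\le H_{ii}(1-H_{ii})$, we get

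$$
\kappa\le\frac1{1-u},\qquad \eta\le\frac{u\,\max_jK_{jj}}{\sigma^2}.
$$

At a fixed subset fraction and bounded signal-to-noise ratio, (4) therefore excludes only budgets whose guaranteed LDS is already $1-O(u)$.

### 4.2 Algorithm: Selection on a Single Dataset

A practitioner has one dataset. Let $\hat\rho(\tau,f)$ and $\hat\Delta(f)$ denote the LDS and the mean of $|f_A-g|^2$ with $y$ held fixed. Both are still pooled over queries.

> **Algorithm 1: Selecting $\lambda$ from accuracy.**
>
> **Input:** $K$, $K_*$, $y$, a finite candidate set $\mathcal C$, and a number $\bar\Delta\ge\hat\Delta(f)$.
>
> 1. Compute $s_i$ and $r_i$ for all $i$.
> 2. Compute $\Phi(\lambda)$ from (3) for each $\lambda\in\mathcal C$.
> 3. Let $\hat\lambda$ be the smallest candidate with $\Phi(\hat\lambda)\ge\bar\Delta$. Abstain if there is none.
>
> **Output:** the scores $\tau^{\hat\lambda}$.

The learner enters only through $\bar\Delta$. One model trained on a random subset of size $a$ gives an unbiased estimate of $\hat\Delta(f)$, and this needs no test labels.

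Let $g_A=\mathbb E[g\mid A,y_A]$, and let $\Delta_a=\|g_A-g\|^2$ be the least possible excess risk. Define

$$
\gamma(\lambda)=\kappa\,\|C^\top SC\|_{\rm op},\qquad
\varepsilon(\lambda)=\frac n{n-a}\cdot\frac{\sqrt{\gamma\,(\Phi+\Delta_a+Q)}}{Q}.
$$

**Theorem 4.2 (Single-Dataset Guarantee).** *In the model of Section 4.1, fix any learner, any $\lambda>0$, and any $\delta\in(7\varepsilon(\lambda),1)$. With probability at least $1-\delta$ over $y$,*

$$
\hat\Delta(f)\le\Phi(\lambda)\quad\Longrightarrow\quad
\hat\rho(\tau^\lambda,f)\ \ge\ \sqrt{\frac{\lambda_0}{\lambda}\Big(1-\frac{7\varepsilon(\lambda)}\delta\Big)} .
$$

If $\delta>7\varepsilon(\lambda)$ for all candidates, a union bound covers the output of Algorithm 1 with probability $1-|\mathcal C|\delta$. This holds even when $\bar\Delta$ depends on the data.

The error is small when the weights have large effective rank $r_{\rm eff}=\operatorname{tr}(C^\top SC)/\|C^\top SC\|_{\rm op}$. Indeed, inequality (8) in Appendix B gives $\gamma\le2\kappa Q/r_{\rm eff}$ when $\kappa\le n/2$. So $\varepsilon=O(r_{\rm eff}^{-1/2})$ whenever $\kappa$, $n/(n-a)$ and $(\Phi+\Delta_a)/Q$ are bounded. For example, $q$ independent copies of a fixed one-query problem give $\varepsilon=O(q^{-1/2})$ at fixed $\lambda$ and subset fraction.

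### 4.3 Extension: Fisher Influence in Smooth Models

Let $\theta\sim N(\theta_0,\sigma_0^2I_p)$. Given $\theta$, let the examples be i.i.d. with density $e^{-L(\cdot,\theta)}$, and let $f^*=\phi(\theta)$. We make the following assumptions.

- $L$ and $\phi$ are continuously differentiable in $\theta$.
- $\phi$, $\nabla\phi$ and $\nabla L(z_i,\theta)$ are square-integrable.
- $\mathbb E[\nabla L(z_i,\theta)\mid\theta]=0$.

Neither convexity nor identifiability is required. Set $F=\mathbb E[\nabla L\,\nabla L^\top]$ and $v=\mathbb E[\nabla\phi]\in\mathbb R^{p\times q}$. Let $\tilde\theta$ be one draw from the posterior given $z$, and define

$$
\tau_i^{{\rm F},\zeta}=-v^\top(F+\zeta I)^{-1}\nabla L(z_i,\tilde\theta),\qquad
R(m)=\operatorname{tr}\,v^\top(mF+\sigma_0^{-2}I)^{-1}v .
$$

This differs from the IFFIM attributor of [1] in two ways. The Fisher matrix and the query gradient are averaged over the prior, and the trained parameter is a posterior sample.

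**Theorem 4.3 (Fisher Influence).** *Assume $Fv\ne0$, and let $0<m\le a$ and $\zeta=1/(m\sigma_0^2)$. Every learner with $\|f_A-f^*\|^2\le R(m)$ satisfies*

$$
\rho(\tau^{{\rm F},\zeta},f)\ \ge\ \rho_m:=\sqrt{\frac{m(n-a)}{a(n-m)}} .
$$

Weight decay on the full dataset would suggest the damping $1/(n\sigma_0^2)$. The theorem calls for $n/m$ times as much.

To see that this matters, consider the Gaussian sequence model:

$$
\theta\sim N(0,I_p),\qquad f^*=F^{1/2}\theta,\qquad z_i\mid\theta\sim N(f^*,I_p),\qquad F=\operatorname{diag}(\mu_j)\succ0 .
$$

**Proposition 4.4 (Sharpness and Sensitivity).** *In this model, let $1\le m\le a$ be an integer, and let $\mathcal F$ be the class of learners with risk at most $R(m)$.*

*(i) We have $\rho_*(\mathcal F)=\rho_m$, so $\tau^{{\rm F},1/m}$ is maximin.*

*Suppose in addition that $\mu_j=j^{-2}$ and $p\ge4\sqrt n$.*

*(ii) If $1/m\le\zeta\le1$, some $f\in\mathcal F$ has $\rho(\tau^{{\rm F},\zeta},f)\le4\pi(m\zeta)^{-1/4}\rho_m$.*

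*(iii) There is an absolute constant $c_0>0$ such that, if $m\le c_0a$ and $0\le\zeta\le c_0/m$, some $f\in\mathcal F$ has $\rho(\tau^{{\rm F},\zeta},f)=0$.*

The matrices $F$ and $v$ do not depend on $m$. So a rule that chooses $\zeta\in[0,1]$ from them alone cannot stay within a constant factor of the minimax LDS across all budgets.

## 5 Discussion and Conclusion

Under a known data law, retraining does not improve the worst-case LDS over a nontrivial accuracy class. Damping gives an explicit guarantee for such a class, and in the cases of Theorems 3.5 and 4.1 it gives the best possible one.

This suggests a role for damping beyond repairing a singular matrix. It discounts the directions in which a learner of the given accuracy is free to ignore the data. Less accurate learners have more such directions and call for more damping, so the ordinary test error becomes a tuning signal for attribution.

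**Limitations.** The data law must be known, and we do not analyze misspecification. Optimality is in the worst case, and a particular learner may admit a much better attributor. The score is a pooled Pearson correlation rather than an average of per-query Spearman correlations. Outside Gaussian models, $h_\lambda$ may be hard to compute. Theorem 4.3 is informative only when the averaged gradient $v$ does not cancel, and it does not cover the empirical Fisher matrix at an SGD checkpoint. Algorithm 1 needs an upper bound on $\hat\Delta(f)$, which one training run can estimate but cannot certify for an arbitrary learner. We report no experiments.

## Appendix A: Omitted Details of the Analysis in Section 3

Sampling without replacement gives

$$
\|G_\tau\|^2=\frac{a(n-a)}{n(n-1)}\sum_i\Big\|\tau_i-\frac1n\sum_j\tau_j\Big\|^2 .
\tag{5}
$$

The same formula holds conditionally on the scores. Hence $\mathcal G=\{G_\tau:\tau\text{ is a function of }z\}$ is a closed subspace of $L^2$. It is orthogonal to all functions of $z$.

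Let $\ell_f$ be the projection of $f_A$ onto $\mathcal G$. Averaging over the attributor's seed shows that $\langle f_A-\bar f,G_\tau\rangle=\langle\ell_f,G_\tau\rangle$ for every attributor. So, when $V(f)>0$,

$$
\max_\tau\rho(\tau,f)=\|\ell_f\|/\sqrt{V(f)} .
$$

### A.1 Proof of Theorem 3.1

Write $\rho_*=\rho_*(\mathcal F)$. If $\rho_*=0$, take $\tau^*=0$. Otherwise define

$$
J(f)=\|\ell_f\|^2-\rho_*^2V(f)\ge0 .
$$

Since $V$ is bounded, there are $f_k\in\mathcal F$ with $J(f_k)\to0$.

Mix $f$ and $f'$ with probabilities $1-t$ and $t$. The mixture has projection $(1-t)\ell_f+t\ell_{f'}$ and variance at least $(1-t)V(f)+tV(f')$. Its value of $J$ is nonnegative, so

$$
t(1-t)\,\|\ell_f-\ell_{f'}\|^2\le(1-t)J(f)+tJ(f').
\tag{6}
$$

Taking $t=1/2$ shows that $(\ell_{f_k})$ is Cauchy. Let $G_{\tau^*}\in\mathcal G$ be its limit. Then $\|G_{\tau^*}\|^2=\rho_*^2\lim_kV(f_k)>0$.

Apply (6) to the pair $(f_k,f)$ and let $k\to\infty$. Dividing by $t$ and letting $t\to0$ gives $\|\ell_f-G_{\tau^*}\|^2\le J(f)$. Equivalently,

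$$
2\langle f_A-\bar f,G_{\tau^*}\rangle\ \ge\ \|G_{\tau^*}\|^2+\rho_*^2V(f).
$$

This is the second inequality of the theorem. The first follows by the AM–GM inequality.

Finally, let $\tau$ be maximin. Then

$$
\rho_*\le\lim_k\rho(\tau,f_k)=\rho_*\,\frac{\langle G_{\tau^*},G_\tau\rangle}{\|G_{\tau^*}\|\,\|G_\tau\|},
$$

so $G_\tau$ is a positive multiple of $G_{\tau^*}$. ∎

### A.2 Proof of Lemma 3.3

**Lemma A.1 (Held-Out Identity).** *Let $\psi$ be an attributor with $\mathbb E[\psi_i\mid z_{-i}]=0$ for all $i$. Put $\Psi=\sum_i\psi_i$, $Q_\psi=\sum_i\|\psi_i-\Psi/n\|^2$ and $\tau=\frac{n-1}a\psi$. Then, for every learner,*

$$
\langle f_A-\bar f,G_\tau\rangle=\lambda_0\langle\bar f,\Psi\rangle,\qquad \|G_\tau\|^2=\lambda_0Q_\psi .
$$

*Proof.* The second formula follows from (5). For the first, write

$$
G_\tau=\lambda_0\Big(\Psi-\frac n{n-a}\sum_{i\notin A}\psi_i\Big).
\tag{7}
$$

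Fix $A$ and $i\notin A$. Then $f_A$ is a function of $z_{-i}$ and an independent seed, so it is orthogonal to $\psi_i$. It remains to note that $\langle f_A,\Psi\rangle=\langle\bar f,\Psi\rangle$ and $\langle\bar f,G_\tau\rangle=0$. ∎

Let $\nu$ be the spectral measure of $g$ under $\mathcal L$, supported on $[0,n]$. Put $d(x)=1-x/n+\lambda x$, which is positive on $[0,n]$. Then

$$
t_k=\int\frac{x^k}{d^k}\,d\nu,\qquad t_k'=-k\,t_{k+1},\qquad
Q=\Phi'=\int\frac{x(1-x/n)}{d^2}\,d\nu .
$$

Also $\Phi(\infty)=\nu((0,n])$. If the law of $z$ is equivalent to a product measure, then $\ker\mathcal L$ consists of the constants, which gives the value stated in Section 3.2.

Take $\psi_i=D_ih_\lambda$. Then $\Psi=\mathcal Lh_\lambda$, and

$$
\langle g,\Psi\rangle=t_1,\qquad\|\Psi\|^2=t_2,\qquad
Q_\psi=\langle h_\lambda,(\mathcal L-\mathcal L^2/n)h_\lambda\rangle=Q .
$$

Write $X=\langle\bar f,\Psi\rangle$ and $V=V(f)$. Completing the square in $\Delta(f)=V+\|\bar f-g\|^2$ gives

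$$
\Delta(f)=V+\|\bar f-g+\lambda\Psi\|^2+\Phi(\lambda)+\lambda(Q-2X).
$$

By Lemma A.1, $\|f_A-\bar f-G_\lambda\|^2=V+\lambda_0(Q-2X)$. Eliminating $Q-2X$ gives (1). ∎

### A.3 Proof of Theorem 3.4

Equation (1) at $\lambda=\lambda_0$ shows that every learner has $\Delta(f)\ge\Phi(\lambda_0)$. So $\Phi(\lambda_0)\le\Delta<\Phi(\infty)$, and $\Phi$ is not constant. Hence $\nu((0,n))>0$ and $Q>0$ for all $\lambda$. Thus $\Phi$ is continuous and strictly increasing, which gives a unique $\lambda_*\ge\lambda_0$.

*Part (i).* The error bound is immediate from (1). Expanding it gives

$$
2\langle f_A-\bar f,G_{\lambda_*}\rangle\ge\|G_{\lambda_*}\|^2+(\lambda_0/\lambda_*)V .
$$

By Cauchy–Schwarz, $V\ge\|G_{\lambda_*}\|^2/4>0$. The AM–GM inequality then gives the bound on $\rho$. Since also $V\le\Delta$, the class $\mathcal F_\Delta$ satisfies the hypotheses of Theorem 3.1.

*Part (ii).* With the notation of Section A.2,

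$$
t_1=X+\langle g-\bar f,\Psi\rangle\le X+\sqrt{(\Delta-V)\,t_2}.
$$

If $\Gamma(\lambda)>0$, then $t_1^2>\Delta t_2$, so $X>0$. By Lemma A.1, $X=\rho\sqrt{VQ/\lambda_0}$, where $\rho=\rho(\tau^\lambda,f)>0$. Cauchy–Schwarz in $\mathbb R^2$ now gives $t_1^2\le\Delta\,(\rho^2Q/\lambda_0+t_2)$. This is the claim $\rho^2\ge\Gamma(\lambda)$.

For the derivative, use $t_1'=-t_2$, $t_2'=-2t_3$ and $Q'=-2t_2+2\lambda t_3$:

$$
\begin{aligned}
\frac{Q^2\,\Gamma'}{2\lambda_0}
&=\Big(t_3-\frac{t_1t_2}\Delta\Big)(t_1-\lambda t_2)+\Big(\frac{t_1^2}\Delta-t_2\Big)(t_2-\lambda t_3)\\
&=(t_1t_3-t_2^2)\Big(1-\frac{\lambda t_1}\Delta\Big).
\end{aligned}
$$

Cauchy–Schwarz gives $t_1t_3\ge t_2^2$. Substituting $\Delta=\lambda_*t_1(\lambda_*)$ gives $\Gamma(\lambda_*)=\lambda_0/\lambda_*$. ∎

### A.4 Proof of Theorem 3.5

We first give a general criterion. Here $\Delta$ is nontrivial, and $h$, $\psi$, $\Psi$, $Q$ and $t_2$ are evaluated at $\lambda=\lambda_*$.

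**Lemma A.2 (Extremal Learners).** *Suppose a deterministic learner $f^\circ$ satisfies*

$$
\mathbb E[f^\circ_A\mid z,\ i\notin A]=\mathbb E[h\mid z_{-i}]\qquad\text{for all }i .
$$

*Let $N=f_A^\circ-\bar f^\circ-G_\lambda$. Given $z$, this is the residual of $f^\circ_A$ after projection onto the additive functions of $A$.*

*If $\|N\|^2\le(\lambda-\lambda_0)Q$, then some $f\in\mathcal F_\Delta$ has $\max_\tau\rho(\tau,f)=\sqrt{\lambda_0/\lambda}$. It can be taken deterministic when $2\le a\le n-2$.*

*Proof.* Averaging the hypothesis over $i$ gives $\bar f^\circ=h-\Psi/n=g-\lambda\Psi$. Also,

$$
\mathbb E[G_\lambda\mid z,\ i\notin A]=(\Psi-\psi_i)-\frac{n-1}n\Psi=\frac\Psi n-\psi_i .
$$

Since $\mathbb E[h\mid z_{-i}]=h-\psi_i$, we get $\mathbb E[N\mid z,\ i\notin A]=0$ for every $i$. The indicators of the events $i\notin A$ span the additive functions, including the constants. This proves the first claim, and shows that $\ell_{f^\circ}=G_\lambda$.

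Now add independent centered noise until $\|N\|^2=(\lambda-\lambda_0)Q$. This changes neither the mean nor the projection. The resulting learner has

$$
\|\ell_f\|^2=\lambda_0Q,\qquad V(f)=\lambda Q,\qquad
\Delta(f)=\lambda Q+\lambda^2t_2=\Phi(\lambda)=\Delta .
$$

If $2\le a\le n-2$, then $\binom na>n$. So there is a nonzero $\mathbb R^q$-valued function $\chi(A)$ orthogonal to all additive functions. Add $t\chi(A)$ in place of the noise, and choose $t$ by continuity. ∎

When $a=n-1$, take $f^\circ_{[n]\setminus\{i\}}=\mathbb E[h\mid z_{-i}]$. Every function of $A$ is then additive, so $N=0$. Lemma A.2 and Theorem 3.4(i) prove Theorem 3.5. ∎

## Appendix B: Omitted Details of the Case Study in Section 4

### B.1 Proof of Theorem 4.1

**The formulas in (3).** We have $g=K_*^\top K^{-1}y$. For a linear function $h=C^\top y$, we have $D_ih=c_ir_i$ and $\mathcal Lh=(K^{-1}SC)^\top y$. The matrix $S^{1/2}K^{-1}S^{1/2}$ has unit diagonal, so $K\succeq S/n$ and the inverse in (3) exists. Solving for $h_\lambda$ and using $\mathbb E[yr^\top]=S$ gives (3). Since $C\ne0$ and the $r_i$ are linearly independent, $Q>0$.

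Next, $\operatorname{Cov}(r)=SK^{-1}S\preceq\kappa S$, so $t_2\le\kappa\sum_is_i|c_i|^2$. Since $Q=\sum_is_i|c_i|^2-t_2/n$, the assumption $\kappa\le n/2$ gives

$$
\sum_is_i|c_i|^2\le2Q .
\tag{8}
$$

**The extremal learner.** Take $\lambda=\lambda_*$. Then

$$
\mathbb E[h\mid y_{-i}]=\sum_{j\ne i}B_{ij}y_j,\qquad B_{ij}=c_j+b_{ij}c_i .
$$

Let $\bar B_j$ be the average of $B_{ij}$ over $i\ne j$, and let $d_{ij}=B_{ij}-\bar B_j$. Define

$$
f^\circ_A=\frac{n-1}a\sum_{j\in A}y_j\Big(\bar B_j-\frac{n-2}{a-1}\sum_{k\in A\setminus\{j\}}d_{kj}\Big).
$$

This uses only the labels in $A$. Given $i\notin A$, an index $j\ne i$ lies in $A$ with probability $a/(n-1)$. Given also $j\in A$, any third index lies in $A$ with probability $(a-1)/(n-2)$. Since $\sum_{k\notin\{i,j\}}d_{kj}=-d_{ij}$, the conditional-mean hypothesis of Lemma A.2 holds.

**Its non-additive part.** Up to an additive function of $A$, the output $f_A^\circ$ equals $-\beta\sum_{\{j,k\}\subset A}e_{jk}$, where

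$$
\beta=\frac{(n-1)(n-2)}{a(a-1)},\qquad e_{jk}=d_{kj}y_j+d_{jk}y_k .
$$

Project the array $e$ onto the arrays of the form $u_j+u_k$, and call the residual $e^\circ$. The projected part contributes $(a-1)\sum_{j\in A}u_j$ to the sum, which is additive. The residual has zero row sums and satisfies $\sum|e^\circ_{jk}|^2\le\sum|e_{jk}|^2$, with sums over unordered pairs.

Let $P_s$ be the probability that $s$ given indices lie in $A$. Expand the square of $\sum_{\{j,k\}\subset A}e_{jk}^\circ$. By the zero row sums, the products over ordered pairs of edges sharing exactly one vertex total $-2\sum|e^\circ_{jk}|^2$. Those over disjoint edges total $\sum|e^\circ_{jk}|^2$. Therefore

$$
\|N\|^2\le\beta^2(P_2-2P_3+P_4)\sum\|e_{jk}\|^2 .
$$

The factor $P_2-2P_3+P_4$ is the probability that $1,2\in A$ and $3,4\notin A$. Hence

$$
\beta^2(P_2-2P_3+P_4)=\lambda_0\,\frac{(n-2)(n-a-1)}{(a-1)(n-3)}\le\lambda_0\,\frac{n-a}{a-1}.
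$$

For fixed $j$, the vectors $d_{kj}$ are the centered versions of $b_{kj}c_k$. So, by (8),

$$
\sum\|e_{jk}\|^2\le2\sum_j\sum_{k\ne j}b_{kj}^2|c_k|^2K_{jj}\le2\eta\sum_ks_k|c_k|^2\le4\eta Q .
$$

Condition (4) now gives $\|N\|^2\le(\lambda_*-\lambda_0)Q$. Lemma A.2 and Theorem 3.4(i) complete the proof. ∎

### B.2 Proof of Theorem 4.2

Let $\hat{\mathbb E}$ average over $A$ and the seed with $y$ fixed. Put $\omega=(n-a)/n$, $\psi_i=c_ir_i$, $\Psi=\sum_i\psi_i$ and $Z_A=\sum_{i\notin A}\psi_i$.

**Gaussian facts.** For fixed $A$, the vector $Z_A$ is independent of $y_A$, because $\mathbb E[yr^\top]$ is diagonal. Since $\operatorname{Cov}(r)\preceq\kappa S$, the vectors $Z_A$ and $\Psi$ have covariance at most $\gamma I$. The same holds for the stacked vector $(\psi_i)_i$, because $\kappa s_i|c_i|^2\le\gamma$. It therefore also holds for its orthogonal projection $(\psi_i-\Psi/n)_i$.

For jointly Gaussian centered vectors $U$ and $W$, Wick's formula gives

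$$
\operatorname{Var}(U\cdot W)=\operatorname{tr}(\Sigma_U\Sigma_W)+\operatorname{tr}(\Sigma_{UW}^2)\le2\|U\|^2\,\|\Sigma_W\|_{\rm op}.
\tag{9}
$$

**Four error terms.** Define

$$
\begin{aligned}
e_1&=\omega^{-1}\hat{\mathbb E}[(g-g_A)\cdot Z_A]-t_1, &
e_2&=\omega^{-1}\hat{\mathbb E}[(f_A-g_A)\cdot Z_A],\\
e_3&=\lambda(|\Psi|^2-t_2), &
e_4&=\textstyle\sum_i|\psi_i-\Psi/n|^2-Q .
\end{aligned}
$$

The terms $e_3$ and $e_4$ are centered. So is $e_1$, because $\langle g_A,Z_A\rangle=0$ and $\langle g,Z_A\rangle=\omega t_1$. By (9), Jensen's inequality over $A$, and $\lambda^2t_2\le\Phi$,

$$
\mathbb E|e_1|\le\omega^{-1}\sqrt{2\gamma\Delta_a},\qquad
\mathbb E|e_3|\le\sqrt{2\gamma\Phi},\qquad
\mathbb E|e_4|\le\sqrt{2\gamma Q}.
$$

Let $u_A$ be the unit vector along $f_A-g_A$, or zero if this difference vanishes. Given $A$, it is independent of $Z_A$, so $\mathbb E(u_A\cdot Z_A)^2\le\gamma$. On the event $\mathcal E=\{\hat\Delta(f)\le\Phi\}$,

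$$
|e_2|\le\omega^{-1}\Big(\sqrt\Phi+\big(\hat{\mathbb E}|g-g_A|^2\big)^{1/2}\Big)\big(\hat{\mathbb E}(u_A\cdot Z_A)^2\big)^{1/2}.
$$

Hence $\mathbb E[|e_2|\mathbf 1_{\mathcal E}]\le\omega^{-1}\sqrt\gamma\,(\sqrt\Phi+\sqrt{\Delta_a})$.

Put $w=2|e_1|+2|e_2|+|e_3|$. Adding the bounds and applying Cauchy–Schwarz gives $\mathbb E[(w+|e_4|)\mathbf 1_{\mathcal E}]\le7\varepsilon Q$. By Markov's inequality, with probability at least $1-\delta$, either $\mathcal E$ fails or

$$
w+|e_4|\le7\varepsilon Q/\delta<Q .
\tag{10}
$$

**Conclusion.** Assume $\mathcal E$ and (10). Let $\hat V$ be the retraining variance given $y$. By (5) and (7), the conditional variance of $G_\lambda$ is $\lambda_0(Q+e_4)$, and its conditional covariance with $f_A$ is $\lambda_0\hat X$, where

$$
\hat X=\hat{\mathbb E}\big[(f_A-g)\cdot(\Psi-Z_A/\omega)\big]=(\bar f-g)\cdot\Psi+t_1+e_1-e_2 .
$$

On $\mathcal E$ we have

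$$
\lambda t_1\ge\hat V+|\bar f-g|^2\ge\hat V-2\lambda(\bar f-g)\cdot\Psi-\lambda^2|\Psi|^2 .
$$

Combining the last two displays gives $2\lambda\hat X\ge\hat V+\lambda(Q-w)>0$. So both variances are positive, and $\hat X^2\ge\hat V(Q-w)/\lambda$ by AM–GM. Therefore $\hat\rho>0$ and

$$
\hat\rho^2\ge\frac{\lambda_0}\lambda\cdot\frac{Q-w}{Q+|e_4|}\ge\frac{\lambda_0}\lambda\Big(1-\frac{7\varepsilon}\delta\Big).\qquad∎
$$

### B.3 Proof of Theorem 4.3

The pairs $(z,\tilde\theta)$ and $(z,\theta)$ have the same law, and both are independent of $A$ and the learner's seed. So we may compute $\rho$ with $\theta$ in place of $\tilde\theta$. Define

$$
U=(mF+\sigma_0^{-2}I)^{-1}v,\qquad
\psi_i=-U^\top\nabla L(z_i,\theta),\qquad
W=\sigma_0^{-2}U^\top(\theta-\theta_0).
$$

The attributor is then $m\psi$. Given $\theta$, the $\psi_i$ are independent and centered, so Lemma A.1 applies. Put $\mathcal I=\operatorname{tr}(U^\top FU)$, which is positive because $Fv\ne0$. Then

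$$
\|\Psi\|^2=n\mathcal I,\qquad Q_\psi=(n-1)\mathcal I,\qquad
\langle W,\Psi\rangle=\langle\phi,\Psi\rangle=0 .
$$

Gaussian integration by parts gives

$$
\langle\phi,W\rangle=\operatorname{tr}(v^\top U)=R(m)=m\mathcal I+\|W\|^2 .
$$

The vector $\Psi-W$ is $U^\top$ times the gradient of the log posterior density. For almost every $z$, this density is $C^1$ with an integrable gradient, so its gradient integrates to zero. Thus $\mathbb E[\Psi-W\mid z]=0$, and $X:=\langle\bar f,\Psi\rangle=\langle\bar f,W\rangle$.

Let $Y=W-(m/n)\Psi$. Then

$$
\|\phi-\bar f\|^2\ge2\langle\phi-\bar f,Y\rangle-\|Y\|^2=R(m)+\Big(1-\frac mn\Big)(m\mathcal I-2X).
$$

The risk of $f$ equals $V+\|\phi-\bar f\|^2$ and is at most $R(m)$. Hence

$$
2X\ge m\mathcal I+\frac{n}{n-m}V .
$$

So $X>0$, which forces $V>0$, and AM–GM gives $X^2\ge mn\,\mathcal IV/(n-m)$. By Lemma A.1, $\rho>0$ and

$$
\rho^2=\frac{\lambda_0X^2}{V(n-1)\mathcal I}\ge\frac{m(n-a)}{a(n-m)}.\qquad∎
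$$

### B.4 Proof of Proposition 4.4

Here $v=F^{1/2}$ and $R(m)=\sum_j\mu_j/(1+m\mu_j)$. Put $T_\zeta=F(F+\zeta I)^{-1}$, and let $\bar z_A$ and $\bar z$ be the sample means over $A$ and $[n]$. The centered prediction of $\tau^{{\rm F},\zeta}$ is $aT_\zeta(\bar z_A-\bar z)$. The vector $\bar z_A-\bar z$ has covariance $(1/a-1/n)I$.

*Part (i).* Let $f$ choose $m$ examples uniformly from $A$ and output $T_{1/m}$ times their mean. Its risk is $R(m)$, and

$$
V(f)=\Big(\frac1m-\frac1n\Big)\operatorname{tr}T_{1/m}^2,\qquad \ell_f=T_{1/m}(\bar z_A-\bar z).
$$

So $\max_\tau\rho(\tau,f)^2=(1/a-1/n)/(1/m-1/n)=\rho_m^2$. Theorem 4.3 gives the matching lower bound.

*Part (ii).* For the same learner,

$$
\rho(\tau^{{\rm F},\zeta},f)=\rho_m\,\frac{\operatorname{tr}(T_\zeta T_{1/m})}{\sqrt{\operatorname{tr}T_\zeta^2\,\operatorname{tr}T_{1/m}^2}} .
$$

The diagonal entries of $T_\zeta$ are $1/(1+\zeta j^2)$. The numerator is therefore at most $\operatorname{tr}T_\zeta\le\frac\pi2\zeta^{-1/2}$. Counting the indices $j\le\zeta^{-1/2}$ gives $\operatorname{tr}T_\zeta^2\ge\zeta^{-1/2}/8$, and likewise $\operatorname{tr}T_{1/m}^2\ge\sqrt m/8$. The bound follows.

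*Part (iii).* Take $c_0=3616^{-2}$ and $s=c_0/m$, so that $\max(\zeta,1/a)\le s\le1$. Let $k=\lceil s^{-1/2}\rceil\le2s^{-1/2}$. Then $2k\le p$, and the first $2k$ diagonal entries of $T_\zeta$ lie in $[1/17,1]$.

Let $B$ be diagonal, with first $k$ entries equal to $1$, next $k$ entries equal to $-b$, and the rest zero. Choose $b\in(0,17]$ so that $\operatorname{tr}(BT_\zeta)=0$. The learner $f_A=B\bar z_A$ then has $\rho(\tau^{{\rm F},\zeta},f)=0$. Its risk is

$$
\sum_j\frac{(1-B_{jj})^2}{j^2}+\frac{\operatorname{tr}B^2}a\le\frac{324}k+\frac{290k}a\le904\sqrt s=\frac1{4\sqrt m}.
$$

Finally,

$$
R(m)=\sum_j\frac1{j^2+m}\ge\frac{\lfloor\sqrt m\rfloor}{2m}\ge\frac1{4\sqrt m},
$$

so $f\in\mathcal F$. ∎
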